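# Spurious Roots in the Semiparametric Approach to Dimension Reduction

Claude

*Autonomous unpublished manuscript*

The semiparametric versions of inverse regression are unbiased for every covariate distribution. We ask for which distributions they also single out the central subspace. Suppose the covariates have a density and finite second moments, and fix the structural dimension $d$. Call a root of any dimension spurious if it does not contain the true subspace. For semiparametric sliced inverse regression, we prove that a full-rank Jacobian at the truth excludes spurious roots in every regression if and only if the covariates are elliptical. Ellipticity is also necessary and sufficient for the coverage condition to guarantee a full-rank Jacobian, and for the intersection property that defines the central solution space to hold in every regression. For bounded covariates, we give a generic failure result that also covers the second-order methods. Under smoothness and support conditions, $d(p-d)+1$ random equations in $p$ covariates restore identification almost surely. All results concern the population equations.

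KEY WORDS: Central solution space; Elliptical distribution; Estimating equations; Identification; Sliced inverse regression.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a $p$-dimensional covariate $\mathbf x$ by a projection that retains its information about a response $Y$. The target is the central subspace (Cook 1998). Sliced inverse regression (SIR; Li 1991), sliced average variance estimation (SAVE; Cook and Weisberg 1991), directional regression (DR; Li and Wang 2007) and principal Hessian directions (PHD; Li 1992) all assume that $\mathbf x$ has a linear regression on this projection. Linearity at every candidate subspace is equivalent to ellipticity (Eaton 1986).

Li and Dong (2009) and Ma and Zhu (2012) avoided the assumption by estimating the regression of $\mathbf x$ on the projection. The latter authors obtained a class of doubly robust estimating equations, including semi-SIR, semi-SAVE, semi-DR and semi-PHD, which the central subspace solves under any covariate distribution. The efficiency of such equations has since been studied in depth (Ma and Zhu 2013; Luo, Li, and Yin 2014; Ma, Jiang, and Henmi 2020).

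Much less is known about what else solves them. Ma and Zhu (2012, Remark 2) give a rank condition on the Jacobian and discuss multiple roots as a practical matter. Li and Dong (2009) assume identification in their Theorem 4.2. Their target, the central solution space, rests on the premise that the intersection of two solution spaces is a solution space. They state that this can be proved like the corresponding property of the central subspace, and omit the proof.

The closest identification results that we know are of two kinds. Domínguez and Lobato (2004) showed by examples that finitely many moments can fail to identify a parametric conditional moment model. In single-index models with a monotone link, a covariance inequality gives identification (see Balabdaoui, Groeneboom, and Hendrickx 2019). Neither result says which covariate distributions are safe when the link is unrestricted. Eaton's theorem does not answer this either, because it characterizes the absence of bias and the semiparametric equations have no bias.

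We obtain the following results for covariates with a density.

1. For each structural dimension, local identification by semi-SIR excludes spurious roots of all dimensions, in all regressions, exactly when $\mathbf x$ is elliptical. The same condition is necessary and sufficient for coverage to imply local identification.
2. The premise of Li and Dong (2009) fails, for some binary single-index response, under every nonelliptical distribution.
3. Fix a true and a wrong subspace of the same dimension. For an open dense set of densities on a bounded domain, some smooth link makes the wrong subspace a root of all four semiparametric methods, although all four identify the true subspace locally.
4. For smooth models on a bounded convex support, $d(p-d)+1$ random equations identify the central subspace almost surely. Any $d(p-d)$ equations of the same product form that identify it locally have a second root.

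Section 2 sets up the equations. Section 3 treats semi-SIR, and Section 4 treats the other methods. Section 5 gives the remedy, Section 6 an explicit example, and Section 7 the limits of the results. Proofs are in the Appendix.

## 2. ROOTS OF THE SEMIPARAMETRIC EQUATIONS

Throughout, $1\le d<p$ and $\mathbf x$ has a Lebesgue density $f$ and finite second moments. Unless stated otherwise, $E(\mathbf x)=0$ and $\operatorname{cov}(\mathbf x)=I_p$, so that elliptical means spherical. We use Theorem 1 of Eaton (1986): an integrable vector $\mathbf z$ of dimension at least two is spherical if and only if $E(a^{\rm T}\mathbf z\mid b^{\rm T}\mathbf z)=0$ whenever $a^{\rm T}b=0$.

For a subspace $\mathcal T$, let $P_{\mathcal T}$ be the orthogonal projection onto it, and put

$$Q_{\mathcal T}=I_p-P_{\mathcal T},\qquad E_{\mathcal T}=E(\,\cdot\mid P_{\mathcal T}\mathbf x),\qquad \mathbf r_{\mathcal T}=\mathbf x-E_{\mathcal T}\mathbf x .$$

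We call $\mathcal T$ a dimension-reduction subspace if $Y$ is independent of $\mathbf x$ given $P_{\mathcal T}\mathbf x$. A regression has *index space* $\mathcal S$ if $\mathcal S$ is a dimension-reduction subspace and none of its proper subspaces is. Whenever the central subspace exists, it equals $\mathcal S$. It exists, for instance, if $f$ is positive on an open convex set and zero elsewhere (Cook 1998, Proposition 6.4).

The equations of Ma and Zhu (2012) are sums of terms $E\{(g-E_{\mathcal T}g)(\alpha-E_{\mathcal T}\alpha)\}$, where $g=g(Y,P_{\mathcal T}\mathbf x)$ and $\alpha=\alpha(\mathbf x)$. At the population level either centering can be dropped. With $\Lambda=\operatorname{cov}\{E(\mathbf x\mid Y)\}$, their four main estimating functions are

$$\begin{aligned}
\Psi_{\rm SIR}(\mathcal T)&=E\{E(\mathbf x\mid Y)\,\mathbf r_{\mathcal T}^{\rm T}\},\\
\Psi_{\rm SAVE}(\mathcal T)&=E\big(\{I_p-\operatorname{cov}(\mathbf x\mid Y)\}[\{\mathbf x-E(\mathbf x\mid Y)\}\mathbf r_{\mathcal T}^{\rm T}-\operatorname{cov}(\mathbf x\mid P_{\mathcal T}\mathbf x)]\big),\\
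\Psi_{\rm DR}(\mathcal T)&=E[\{I_p-E(\mathbf x\mathbf x^{\rm T}\mid Y)\}\{\operatorname{cov}(\mathbf x\mid P_{\mathcal T}\mathbf x)-\mathbf x\mathbf r_{\mathcal T}^{\rm T}\}]+\{\Lambda+\operatorname{tr}(\Lambda)I_p\}\Psi_{\rm SIR}(\mathcal T),\\
\Psi_{\rm PHD}(\mathcal T)&=E[Y\{\mathbf x\mathbf x^{\rm T}-E_{\mathcal T}(\mathbf x\mathbf x^{\rm T})\}].
\end{aligned}$$

A *root* of $\Psi$ is a subspace at which $\Psi$ vanishes. Every dimension-reduction subspace is a root. A root is *spurious* if it does not contain $\mathcal S$. A $d$-dimensional root $\mathcal S$ is *regular* if, for some $c>0$,

$$\|\Psi(\mathcal T)\|\ge c\,\|P_{\mathcal T}-P_{\mathcal S}\| \tag{1}$$

for all $d$-dimensional $\mathcal T$ near $\mathcal S$. When $\Psi$ is differentiable at $\mathcal S$, this says that its Jacobian has full rank $d(p-d)$. This is what we mean by local identification.

A dimension-reduction subspace that is a regular root is automatically an index space. Otherwise the $d$-dimensional spaces containing a smaller dimension-reduction subspace would be roots accumulating at it.

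Let $\beta$ and $\gamma$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and write

$$u=\beta^{\rm T}\mathbf x,\qquad v=\gamma^{\rm T}\mathbf x,\qquad \Sigma=\operatorname{cov}(v\mid u).$$

Since $\mathbf x$ has a density, $\Sigma$ is positive definite almost surely. The *coverage condition* is that $\operatorname{cov}\{E(u\mid Y)\}$ is nonsingular. We parameterize the subspaces near $\mathcal S$ by $\mathcal T_\Delta=\operatorname{span}(\beta+\gamma\Delta)$, with $\Delta\in\mathbb R^{(p-d)\times d}$.

**Lemma 1.** Let $\alpha(\mathbf x)$ be square integrable. On the subspaces of a given dimension, $\mathcal T\mapsto E_{\mathcal T}\alpha$ is continuous in $L^2$. If $\ell$ has a bounded continuous gradient, then

$$E\{\ell(u)(\alpha-E_{\mathcal T_\Delta}\alpha)\}=-E\{\nabla\ell(u)^{\rm T}\Delta^{\rm T}\operatorname{cov}(v,\alpha\mid u)\}+o(\|\Delta\|). \tag{2}$$

All our counterexamples have one form. Let $\mathcal L$ be the space of infinitely differentiable functions on $\mathbb R^d$ with bounded gradient. Take $\ell_1,\dots,\ell_K\in\mathcal L$ with $E\ell_j(u)=0$ and $\sup|\ell_j|<1$, and set

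$$\Pr(Y=\pm j\mid\mathbf x)=\frac{1\pm\ell_j(u)}{2K},\qquad j=1,\dots,K. \tag{3}$$

Any bounded members of $\mathcal L$ can be used after centering and rescaling, which we do without comment. Put $m_j=E\{\ell_j(u)\mathbf x\}$.

**Lemma 2.** In model (3) the following hold.

(i) If $\xi(\mathbf x)$ has mean zero, then $E(\xi\mid Y=\pm j)=\pm E(\ell_j\xi)$. Moreover,
$$\Lambda=K^{-1}\sum_j m_jm_j^{\rm T},\qquad \Psi_{\rm SIR}(\mathcal T)=K^{-1}\sum_j m_jE(\ell_j\mathbf r_{\mathcal T})^{\rm T}.$$

(ii) Suppose $K=d$ and the $m_j$ are linearly independent. Then $\mathcal S$ is a regular root of semi-SIR if and only if the linear map
$$\Delta\mapsto\big(E(\Sigma\Delta\nabla\ell_1),\dots,E(\Sigma\Delta\nabla\ell_d)\big) \tag{4}$$
is injective.

(iii) Suppose in addition that $E(\ell_j\mathbf x\mathbf x^{\rm T})=0$ for all $j$. Then semi-SIR, semi-SAVE and semi-DR have the same roots, and $\mathcal S$ is regular for all three or for none. The kernel matrices of classical SIR, SAVE and DR all have column space $\operatorname{span}(m_1,\dots,m_d)$.

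## 3. SLICED INVERSE REGRESSION AND ELLIPTICITY

Our main result shows that ellipticity, which semi-SIR no longer needs for unbiasedness, is exactly what it needs for a guarantee of identification.

**Theorem 1.** Let $\mathbf x$ be as in Section 2, and fix $d\in\{1,\dots,p-1\}$. The following are equivalent.

(a) $\mathbf x$ is spherical.

(b) In every regression whose index space has dimension $d$ and is a regular root of semi-SIR, semi-SIR has no spurious root of any dimension.

(c) In every regression whose index space has dimension $d$ and satisfies the coverage condition, that space is a regular root of semi-SIR.

That (b) implies (a) is the case $\mathcal W=\mathbb R^p$ of the next theorem, which also controls the dimension of the spurious root.

**Theorem 2.** Let $\mathcal W$ be a subspace of dimension $k>d$ such that $E_{\mathcal W}\mathbf x=P_{\mathcal W}\mathbf x$ and $P_{\mathcal W}\mathbf x$ is not spherical in $\mathcal W$. Then there is a model (3), with $K=d$, such that

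(i) its index space $\mathcal S\subset\mathcal W$ has dimension $d$, satisfies the coverage condition, and is a regular root of semi-SIR;

(ii) some $(k-1)$-dimensional $\mathcal T\subset\mathcal W$ not containing $\mathcal S$ satisfies $E(\mathbf r_{\mathcal T}\mid Y)=0$, and hence is a root.

If $\mathbf x$ and $-\mathbf x$ have the same distribution, the model can be chosen so that these conclusions also hold for semi-SAVE and semi-DR.

*Remark 1.* The proof treats the link as the variable. Each hyperplane of $\mathcal W$ is a root for the links in the kernel of one linear form. If all such links were degenerate, each of these forms would divide a fixed polynomial built from the Jacobian determinant. A polynomial has finitely many linear factors, so the normalized forms must coincide. This forces the normalized residual of $\mathbf x$ on a hyperplane to depend linearly on the normal vector, which we show happens only for spherical distributions.

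Li and Dong (2009) call $\mathcal T$ a solution space if $E(\mathbf r_{\mathcal T}\mid Y)=0$.

**Corollary 1.** The solution spaces are closed under intersection for every response if and only if $\mathbf x$ is spherical. Otherwise closure fails in a binary single-index model with a smooth link.

Indeed, for spherical $\mathbf x$ the solution spaces are those containing the column space of $\Lambda$. For other $\mathbf x$, apply Theorem 2 with $d=1$ and $\mathcal W=\mathbb R^p$. Both $\mathcal S$ and $\mathcal T$ are solution spaces. Their intersection $\{0\}$ is not, because $E(\mathbf x\mid Y)\neq0$.

When $k=d+1$, the spurious root has the correct dimension, so knowing $d$ does not help. This covers every nonspherical $\mathbf x$ when $d=p-1$. It also gives the following result for all $d$.

**Corollary 2.** Suppose $\mathbf x$ has independent components that are not all normal. For every $d<p$, there is a model (3) in which semi-SIR has both the $d$-dimensional index space as a regular root and a spurious root of dimension $d$.

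To see this, let $\mathcal W$ be spanned by $d+1$ coordinate axes, one of which carries a nonnormal component. By Maxwell's theorem, a spherical vector with at least two components, all independent, is normal. Hence Theorem 2 applies.

## 4. SECOND-ORDER METHODS AND ADDITIONAL EQUATIONS

One might hope to remove spurious roots by combining methods, by adding equations, or by starting the iteration at a classical estimate. For typical covariate distributions, none of these gives a guarantee.

Let $\mathcal F$ be the set of probability densities on a bounded open set $\Omega\subset\mathbb R^p$, with the $L^1$ distance. In this section $\mathbf x$ need not be standardized. As usual, each method is applied to the standardized covariates, and subspaces are transformed back.

**Theorem 3.** Fix distinct $d$-dimensional subspaces $\mathcal S$ and $\mathcal T$ and a bounded measurable $\alpha:\Omega\to\mathbb R^N$. There is an open dense set $\mathcal F_0\subset\mathcal F$, depending on these choices, such that each $f\in\mathcal F_0$ admits a model (3) with index space $\mathcal S$ in which

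(i) $\mathcal S$ is a regular root of each of semi-SIR, semi-SAVE, semi-DR and semi-PHD;

(ii) $\mathcal T$ is a root of all four, and $E(\alpha-E_{\mathcal T}\alpha\mid Y)=0$;

(iii) the kernel matrices of classical SIR, SAVE and DR all have column space $\mathcal T$.

*Remark 2.* Part (ii) covers any finite list of bounded pairs $(g,\alpha_0)$ chosen in advance. Include in $\alpha$ the products $\alpha_y=g(y,P_{\mathcal T}\mathbf x)\alpha_0(\mathbf x)$ for $y=\pm1,\dots,\pm d$. The corresponding estimating function at $\mathcal T$ is then $\sum_yE\{1(Y=y)(\alpha_y-E_{\mathcal T}\alpha_y)\}=0$.

*Remark 3.* Ma and Zhu (2012, Section 5) suggest classical DR as a starting value. In Theorem 3, the population version of this starting value is wrong and already solves the semiparametric equations.

## 5. RESTORING IDENTIFICATION

The link in Theorem 3 is chosen after the equations. Drawing the equations at random removes this possibility. Assume that $Y$ is bounded, replacing it by $\arctan Y$ if necessary. For $\omega=(a,b,c,t)\in\mathbb R^3\times\mathbb R^p$, let

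$$h(\mathcal T,\omega)=E\big[\cos(aY+b)\{\cos(t^{\rm T}\mathbf x+c)-E_{\mathcal T}\cos(t^{\rm T}\mathbf x+c)\}\big].$$

With both factors centered, this is a member of the doubly robust class of Section 2. We use two conditions.

(C1) The density $f$ is positive and Lipschitz on a bounded open convex set, and zero elsewhere.

(C2) The response has a conditional density or mass function $\eta(y,u)$ that is continuously differentiable in $u\in\mathbb R^d$, and $\sup_u\|\nabla_u\eta(y,u)\|$ is integrable in $y$.

**Theorem 4.** Fix a regression satisfying (C1) and (C2), with central subspace $\mathcal S$ of dimension $d$. Draw $\omega_1,\dots,\omega_N$ independently from a density on $\mathbb R^{p+3}$, and let $\Psi(\mathcal T)=\{h(\mathcal T,\omega_j)\}_{j\le N}$.

(i) If $1\le k<p$ and $N>k(p-k)$, then almost surely the $k$-dimensional roots of $\Psi$ are exactly the $k$-dimensional subspaces containing $\mathcal S$.

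(ii) If $N\ge d(p-d)$, then almost surely $\mathcal S$ is a regular root.

(iii) Consider any $d(p-d)$ scalar equations $E\{g_j(Y)(\alpha_j-E_{\mathcal T}\alpha_j)\}=0$, where the $g_j$ are bounded, the $\alpha_j$ are square integrable, and neither depends on $\mathcal T$. If $\mathcal S$ is a regular root, there is a spurious root of dimension $d$.

Generic analytic test functions go back to Bierens (1990). The dimension count in (i) is that of Sontag (1996, Theorem 1), who showed that $r+1$ generic inputs distinguish a given value of $r$ parameters in an analytic model; see also Sontag (2026). We adapt it because $h$ need not be analytic in $\mathcal T$.

*Remark 4.* Take $N=d(p-d)+1$. By continuity and compactness, (1) then holds for all $d$-dimensional $\mathcal T$, with a constant depending on the regression and the draw. Hence, for any estimate $\widehat\Psi$, a minimizer $\widehat{\mathcal S}$ of $\|\widehat\Psi\|$ over these subspaces satisfies $\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le 2c^{-1}\sup\|\widehat\Psi-\Psi\|$.

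## 6. AN EXAMPLE

Spurious roots occur in very simple models. Let $X_1,\dots,X_p$ be independent and uniform on $[-1,1]$; their common scale plays no role. Let

$$\Pr(Y=\pm1\mid\mathbf x)=\frac{1\pm\ell(t)}2,\qquad t=X_1+2X_2,\qquad \ell(t)=\frac{5t^3-17t}{100}.$$

Here $|\ell|\le0.84$ on the support. From $E(t^3X_1)=23/15$ and $E(t^3X_2)=34/15$, we get $E(\ell X_1)=1/50$ and $E(\ell X_j)=0$ for $j\ge2$. Since $\ell$ is odd, $E(\ell\mathbf x\mathbf x^{\rm T})=0$.

By Lemma 2, the first coordinate axis is the target of SIR, SAVE and DR, and it is a root of their three semiparametric versions. It makes an angle of about $63^\circ$ with the central subspace.

The true root is nevertheless regular. Put $L(t)=\min\{1,(3-|t|)/2\}$ on $[-3,3]$. The density of $t$ is $L/4$, and in the natural basis $\Sigma=\operatorname{diag}(5L^2/12,1/3,\dots,1/3)$. As $\int L^3=3$ and $\int t^2L^3=41/15$,

$$E\{\ell'(t)\Sigma\}=\operatorname{diag}(-1/96,\ 2/75,\dots,2/75),$$

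which is nonsingular.

For $p=2$, the failure of semi-SIR is stable. The continuous function

$$c\mapsto E[\ell(t)\{X_2-E(X_2\mid X_1+cX_2)\}]$$

equals $1/100$ at $c=-1$ and $-1/100$ at $c=1$, whereas the truth is $c=2$. By (A.1) below, the sign change survives all small $L^1$ perturbations of the density on the square and all small uniform perturbations of the link. So does a spurious root with $|c|<1$.

## 7. DISCUSSION

Under ellipticity, $\Psi_{\rm SIR}(\mathcal T)=\Lambda Q_{\mathcal T}$ at every subspace. Linearity at the true subspace makes classical SIR unbiased, while linearity at the other subspaces keeps them from being roots. Estimating $E_{\mathcal T}\mathbf x$ replaces only the first of these two roles.

Our negative results concern guarantees over all links, and do not say that most links fail. For example, take a binary single-index model with strictly increasing $\ell$. Then $\beta^{\rm T}E(\ell\mathbf r_{\mathcal T})=E[\operatorname{cov}\{\ell(u),u\mid P_{\mathcal T}\mathbf x\}]>0$ whenever $\beta\notin\mathcal T$, which is the covariance inequality mentioned in Section 1. The results also do not affect estimators that optimize a prediction or dependence criterion (Xia 2007; Fukumizu, Bach, and Jordan 2009). They support using such an estimator, or Theorem 4, to select the root.

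Some questions remain. When $d<p-1$, we obtain a spurious root of dimension $p-1$ for every nonelliptical density. We obtain one of dimension exactly $d$, together with a regular true root, only under Theorem 2 with $k=d+1$ or under Theorem 3. We do not know whether this is possible for every nonelliptical density. We have not characterized the safe distributions for the second-order methods, and we have not treated discrete covariates.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 1

Let $|\phi|,|\chi|\le1$. Then $E_f(\phi E_{\mathcal T}\chi)=\int_{\mathcal T}AB/\rho$, where $A$, $B$ and $\rho$ are the integrals of $f\phi$, $f\chi$ and $f$ over the fibers of $P_{\mathcal T}$, and $0/0=0$. On the convex cone $|A|,|B|\le\rho$, the partial derivatives of $AB/\rho$ are bounded by one. For a second such triple, therefore,

$$|E_f(\phi E_{\mathcal T}\chi)-E_{\tilde f}(\tilde\phi E_{\mathcal T}\tilde\chi)|\le\|f\phi-\tilde f\tilde\phi\|_1+\|f\chi-\tilde f\tilde\chi\|_1+\|f-\tilde f\|_1, \tag{A.1}$$

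where each conditional expectation is taken under its own density.

If $\mathcal T_n\to\mathcal T$, choose orthogonal $O_n\to I_p$ with $O_n\mathcal T=\mathcal T_n$. Replacing $\mathcal T$ by $\mathcal T_n$ amounts to composing $f,\phi,\chi$ with $O_n$. Rotations act continuously on $L^1$, so (A.1) gives $E(\phi E_{\mathcal T_n}\chi)\to E(\phi E_{\mathcal T}\chi)$. Bounded functions are dense in $L^2$, and orthogonal projections converging weakly to an orthogonal projection converge strongly. This proves continuity.

Since $\ell(u+\Delta^{\rm T}v)$ is a function of $P_{\mathcal T_\Delta}\mathbf x$, it can be subtracted from $\ell(u)$ on the left of (2). By dominated convergence, the difference is $-\nabla\ell(u)^{\rm T}\Delta^{\rm T}v+o(\|\Delta\|)$ in $L^2$. The other factor tends to $\alpha-E_{\mathcal S}\alpha$ in $L^2$, which proves (2). ∎

### A.2. Proof of Lemma 2

Each value of $Y$ has probability $1/(2K)$, and (i) follows directly. By (2),

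$$E(\ell_j\mathbf r_{\mathcal T_\Delta})=-\gamma E(\Sigma\Delta\nabla\ell_j)+o(\|\Delta\|),$$

which gives (ii).

Under (iii), $E(\mathbf x\mathbf x^{\rm T}\mid Y)=I_p$ and $I_p-\operatorname{cov}(\mathbf x\mid Y=\pm j)=m_jm_j^{\rm T}$. Also, $|Y|$ is independent of $\mathbf x$, and $E(\mathbf x\mathbf r_{\mathcal T}^{\rm T})=E\operatorname{cov}(\mathbf x\mid P_{\mathcal T}\mathbf x)$. Therefore

$$\Psi_{\rm SAVE}=-d^{-1}\sum_j\|m_j\|^2m_jE(\ell_j\mathbf r_{\mathcal T})^{\rm T},\qquad \Psi_{\rm DR}=\{\Lambda+\operatorname{tr}(\Lambda)I_p\}\Psi_{\rm SIR}.$$

Each of the three estimating functions is thus a fixed injective linear image of $\{E(\ell_j\mathbf r_{\mathcal T})\}_{j\le d}$. The classical kernel matrices are $\Lambda$, $d^{-1}\sum_j\|m_j\|^2m_jm_j^{\rm T}$ and $2\Lambda^2+2\operatorname{tr}(\Lambda)\Lambda$ (Ma and Zhu 2012, Section 3). These have the stated column space. ∎

### A.3. Proof of Theorem 2

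Suppose that no model has properties (i) and (ii). We show that $P_{\mathcal W}\mathbf x$ is spherical in $\mathcal W$.

For a unit vector $\nu\in\mathcal W$, define

$$\mathcal H_\nu=\mathcal W\cap\nu^\perp,\qquad \epsilon_\nu=\nu^{\rm T}\mathbf r_{\mathcal H_\nu},\qquad s_\nu=\epsilon_\nu/E(\epsilon_\nu^2).$$

The denominator is positive because $\mathbf x$ has a density. Extend the definition to all of $\mathcal W$ by $s_{c\nu}=cs_\nu$. Linearity at $\mathcal W$ gives $\mathbf r_{\mathcal H_\nu}=\nu\epsilon_\nu+Q_{\mathcal W}\mathbf x$ for unit $\nu$, and the last term is orthogonal to all functions of $P_{\mathcal W}\mathbf x$. Hence

$$E(s_\nu)=0,\qquad E(s_\nu\mathbf x)=\nu. \tag{A.2}$$

For the same reason, if $\nu\ne0$ and $\ell$ is a function of $P_{\mathcal W}\mathbf x$, then $E(\ell s_\nu)=0$ implies $E(\ell\mathbf r_{\mathcal H_\nu})=0$. By Lemma 1, $s_\nu$ is continuous in $L^2$ for $\nu\neq0$.

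*Step 1: a polynomial vanishes on a family of hyperplanes.* Fix a $d$-dimensional $\mathcal S\subset\mathcal W$ and an orthonormal basis $\beta_1,\dots,\beta_d$ of it. Let $\mathcal A=\beta_d+(\mathcal W\cap\mathcal S^\perp)$. For $\nu\in\mathcal A$ and $\ell\in\mathcal L$, put

$$\lambda_\nu(\ell)=E\{\ell(u)s_\nu\},\qquad D(\ell)=E(\ell u_d)\,\det E(\Sigma\,\partial_d\ell).$$

By (A.2), $\lambda_\nu(u_d)=1$ and $\lambda_\nu(u_j)=0$ for $j<d$. Also $D(u_d)=\det E(\Sigma)>0$. We claim that

$$\lambda_\nu(\ell)=0\quad\Longrightarrow\quad D(\ell)=0. \tag{A.3}$$

If some $\ell$ violates (A.3), take $\ell_j=u_j$ for $j<d$ and $\ell_d=\ell$. All of these lie in the kernel of $\lambda_\nu$. The matrix $\{E(\ell_ju_i)\}$ is triangular and nonsingular. The map (4) is block triangular, with diagonal blocks $E(\Sigma),\dots,E(\Sigma),E(\Sigma\,\partial_d\ell)$, so it is injective.

To make the links bounded, let $\chi$ be smooth, compactly supported and equal to one near the origin. For $\phi\in\mathcal L$, write $\phi^R(u)=\phi(u)\chi(u/R)$. As $R\to\infty$, $\phi^R\to\phi$ in $L^2$, and $\nabla\phi^R\to\nabla\phi$ pointwise and boundedly. For large $R$, the functions

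$$\ell_j^R-\frac{\lambda_\nu(\ell_j^R)}{\lambda_\nu(u_d^R)}\,u_d^R$$

therefore lie in the kernel of $\lambda_\nu$ and retain both nonsingularity properties. By Lemma 2, they define a model with properties (i) and (ii), where $\mathcal T=\mathcal H_\nu$ does not contain $\beta_d$. This contradiction proves (A.3).

*Step 2: the hyperplanes coincide.* Suppose there were $p-d+2$ distinct forms $\lambda_\nu$ with $\nu\in\mathcal A$. Restrict them to a finite-dimensional subspace of $\mathcal L$ that contains $u_d$ and on which they remain distinct. Their kernels are distinct, because each form equals one at $u_d$. By (A.3), the nonzero polynomial $D$, of degree $p-d+1$, would vanish on $p-d+2$ distinct hyperplanes. This is impossible.

So there are only finitely many forms. Since $\mathcal A$ is connected and each $\lambda_\nu(\ell)$ is continuous in $\nu$, the form $\lambda_\nu$ is constant on $\mathcal A$. The space $\mathcal S$ and its basis were arbitrary. By homogeneity, for every $d$-dimensional $\mathcal S\subset\mathcal W$ and every $\ell\in\mathcal L$,

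$$E\{\ell(u)s_\nu\}=E\{\ell(u)s_{P_{\mathcal S}\nu}\}\qquad\text{whenever }\nu\in\mathcal W,\ P_{\mathcal S}\nu\ne0. \tag{A.4}$$

*Step 3: $s_\nu$ is linear in $\nu$.* Identify $\mathcal W$ with $\mathbb R^k$ and write $\mathbf z=P_{\mathcal W}\mathbf x$. Take $t,\nu\in\mathcal W$ with $\nu^{\rm T}t\ne0$, and put $\nu'=(\nu^{\rm T}t)t/\|t\|^2$. Since $d\le k-1$, some $d$-dimensional $\mathcal S\subset\mathcal W$ contains $t$ and is orthogonal to $\nu-\nu'$. Applying (A.4) to $\cos(t^{\rm T}\mathbf z)$ and $\sin(t^{\rm T}\mathbf z)$ gives

$$E(s_\nu e^{it^{\rm T}\mathbf z})=(\nu^{\rm T}t)\,E(s_te^{it^{\rm T}\mathbf z})/\|t\|^2 .$$

Let $\mathbf s=(s_{e_1},\dots,s_{e_k})^{\rm T}$, where the $e_j$ are the coordinate vectors. For fixed $\nu\neq0$, the display shows that $E\{(s_\nu-\nu^{\rm T}\mathbf s)e^{it^{\rm T}\mathbf z}\}$ vanishes outside finitely many hyperplanes. By continuity it vanishes everywhere. Uniqueness of Fourier transforms gives

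$$s_\nu=\nu^{\rm T}\mathbf s\quad\text{almost surely, for each }\nu. \tag{A.5}$$

*Step 4: rigidity.* Let $M=E(\mathbf s\mathbf s^{\rm T})$ and $w(\mathbf z)=\mathbf s-M\mathbf z$. For unit $\nu$, (A.5) gives $\nu^{\rm T}M\nu=1/E(\epsilon_\nu^2)$. Hence

$$\nu^{\rm T}w(\mathbf z)=-(\nu^{\rm T}M\nu)E_{\mathcal H_\nu}(\nu^{\rm T}\mathbf z)-\nu^{\rm T}MP_{\mathcal H_\nu}\mathbf z ,$$

which is a function of $P_{\mathcal H_\nu}\mathbf z$ alone.

Let $G$ be the set where the density of $\mathbf z$ is positive. For each unit $\nu$, we have $\nu^{\rm T}\{w(z+\tau\nu)-w(z)\}=0$ for almost every $(z,\tau)$ such that $z$ and $z+\tau\nu$ lie in $G$. Integrating over $\nu$ in polar coordinates shows that, for an independent copy $\mathbf z'$,

$$(\mathbf z-\mathbf z')^{\rm T}\{w(\mathbf z)-w(\mathbf z')\}=0\quad\text{almost surely}. \tag{A.6}$$

This is the classical equation of an infinitesimal rigid motion. To solve it here, choose a bounded $\phi:\mathbb R^k\to\mathbb R^k$ with $E\phi(\mathbf z)=0$ and $E\{\phi(\mathbf z)\mathbf z^{\rm T}\}=I_k$. Such a function exists because $1,z_1,\dots,z_k$ are linearly independent. Multiplying (A.6) by $\phi(\mathbf z')$ and integrating over $\mathbf z'$ gives

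$$w(\mathbf z)=E\{\phi(\mathbf z')\,\mathbf z'^{\rm T}w(\mathbf z')\}-E\{\phi(\mathbf z')w(\mathbf z')^{\rm T}\}\mathbf z .$$

The expectations are finite because $w$ and $\mathbf z$ are square integrable.

Thus $\mathbf s$ is affine in $\mathbf z$, and (A.2) forces $\mathbf s=\mathbf z$. By (A.5), $E_{\mathcal H_\nu}(\nu^{\rm T}\mathbf z)=E_{\mathcal H_\nu}s_\nu=0$ for every unit $\nu$. Eaton's theorem shows that $\mathbf z$ is spherical, a contradiction.

*The symmetric case.* If $\mathbf x$ and $-\mathbf x$ have the same law, then $\mathbf r_{\mathcal T}$ is odd and $\Sigma$ is even. Replace each $\ell_j$ by its odd part. This leaves $m_j$, $E(\ell_j\mathbf r_{\mathcal T})$ and (4) unchanged, and makes $E(\ell_j\mathbf x\mathbf x^{\rm T})=0$. Lemma 2(iii) applies. ∎

### A.4. Proof of Theorem 1

Under (a), $\mathbf r_{\mathcal T}=Q_{\mathcal T}\mathbf x$. Hence $\Psi_{\rm SIR}(\mathcal T)=\Lambda Q_{\mathcal T}$, and the columns of $\Lambda$ lie in $\mathcal S$. The roots are the subspaces containing these columns. Regularity and coverage are each equivalent to $\operatorname{rank}(\Lambda)=d$, so (b) and (c) hold. Theorem 2 shows that (b) implies (a). It remains to derive (a) from (c).

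*The case $d=1$.* Fix a unit vector $\beta$, and write $J(\ell)=E(\ell'\Sigma)$ for bounded $\ell\in\mathcal L$. By (c) and Lemma 2, $J(\ell)$ is nonsingular whenever $E(\ell u)\ne0$. For $\ell_*=\tanh$, the matrix $J(\ell_*)$ is positive definite and $E(\ell_*u)>0$.

Suppose $E(\ell u)=0$ but $J(\ell)\ne0$. As $J(\ell)$ is symmetric, $J(\ell)-\kappa J(\ell_*)$ is singular for some real $\kappa\ne0$. The link $\ell-\kappa\ell_*$ then contradicts (c). Consequently $J(\ell)=E(\ell u)C$ for a fixed matrix $C$. Taking $\ell=R\tanh(u/R)$ and letting $R\to\infty$ gives $C=E(\Sigma)$.

For smooth compactly supported $\ell'$, we have $E(\ell u)=\int\ell'(t)E\{u1(u>t)\}\,dt$. Thus, with $\rho$ the density of $u$,

$$\rho(t)\operatorname{cov}(v\mid u=t)=E\{u1(u>t)\}\,E(\Sigma)\quad\text{for almost every }t. \tag{A.7}$$

Now fix a plane, and let $\mathbf z$ be the projection of $\mathbf x$ on it, with density $f_2$. Let $(u_\theta,v_\theta)$ be its coordinates in the orthonormal frame rotated by $\theta$, whose second vector we call $\nu_\theta$. Put

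$$c(\theta)=E\operatorname{var}(v_\theta\mid u_\theta)=1-E\{E(v_\theta\mid u_\theta)^2\}\le1.$$

Take the entry of (A.7) belonging to $v_\theta$, multiply by $\rho(t)$, and integrate over $t$. With primes denoting an independent copy, $E\{u1(u>u')\}=E|u-u'|/4$, and so

$$\frac12\iint\tau^2f_2(z)f_2(z+\tau\nu_\theta)\,d\tau\,dz=\frac{c(\theta)}4E|u_\theta-u_\theta'|.$$

Integrate over $\theta\in[0,\pi)$. In polar coordinates the left side becomes $E\|\mathbf z-\mathbf z'\|/2$; this is the planar Blaschke–Petkantschin formula (Santaló 1976). Since also $\int_0^\pi E|u_\theta-u_\theta'|\,d\theta=2E\|\mathbf z-\mathbf z'\|$, we obtain

$$\int_0^\pi\{1-c(\theta)\}\,E|u_\theta-u_\theta'|\,d\theta=0.$$

By Lemma 1, $c$ is continuous, so $c\equiv1$ and $E(v_\theta\mid u_\theta)=0$ for all $\theta$. The plane was arbitrary, and Eaton's theorem gives (a).

*The case $d\ge2$.* Suppose (a) fails. By Eaton's theorem, there are orthonormal $\beta_1,\beta_d$ and a smooth compactly supported $\phi$ with $E\{\phi(u_1)u_d\}\ne0$. Complete these vectors to an orthonormal $\beta$. Use (3) with $K=d+1$ and

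$$\ell_j=R\tanh(u_j/R)\ \ (j<d),\qquad \ell_d=\phi(u_1),\qquad \ell_{d+1}=\sum_{i=1}^{p+2}c_ie^{-i\|u\|^2}.$$

Here the real coefficients $c_i$, not all zero, solve the $p+1$ linear equations $E\ell_{d+1}=0$ and $m_{d+1}=0$.

For large $R$, the matrix $\{E(\ell_ju_i)\}_{i,j\le d}$ is nonsingular, so coverage holds. By Lemma 2(i), every subspace containing $\beta_1,\dots,\beta_{d-1}$ is a root. Hence $\mathcal S$ is not regular.

Finally, $\mathcal S$ is an index space. Otherwise $\ell_{d+1}(u)$ would almost surely be a function of a proper projection of $u$. By Fubini's theorem, it would be constant on a set of positive length in each of a family of parallel lines of positive measure. It is analytic and vanishes at infinity, so it would vanish on those lines and hence everywhere. This is false, and so (c) fails. ∎

### A.5. Proof of Theorem 3

Let $q(\mathbf x)$ list the monomials of degree at most two, including the constant, and enlarge $\alpha$ to contain them. Put $u_0=1$. For $\ell\in C_c^\infty(\mathbb R^d)$, define the linear maps

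$$R_f(\ell)=E_f\{\ell(u)(\alpha-E_{\mathcal T}\alpha)\},\qquad G_f(\ell)=\Big(E_f(\ell q),\ \{E_f(u_i\Sigma\,\partial_k\ell)\}_{0\le i\le d,\,1\le k\le d}\Big).$$

The second map takes values in the finite-dimensional space $V$ of all such arrays with symmetric matrix entries. Let $r=\max_{f\in\mathcal F}\operatorname{rank}R_f$, and define

$$\mathcal F_0=\{f:\operatorname{rank}(R_f,G_f)=r+\dim V\}.$$

No larger rank is possible. For $f\in\mathcal F_0$, the map $G_f$ therefore sends $\ker R_f$ onto $V$. By (A.1), $R_f(\ell)$ and $G_f(\ell)$ are continuous in $f$, so $\mathcal F_0$ is open.

*The set $\mathcal F_0$ is nonempty.* Call finitely many densities separated if their supports have pairwise disjoint projections on $\mathcal S$ and pairwise disjoint projections on $\mathcal T$. In a mixture of separated densities, $E_{\mathcal S}$ and $E_{\mathcal T}$ are computed within components. Using smooth cutoffs in $u$, we see that the range of $(R,G)$ for the mixture contains the range for every component of positive weight.

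Choose $f_0$ with $\operatorname{rank}R_{f_0}=r$, and a point $y_0\in\Omega$. Delete the mass of $f_0$ on thin neighborhoods of $y_0+\mathcal S^\perp$ and $y_0+\mathcal T^\perp$, and renormalize. By continuity, the rank is still $r$. The new $f_0$ is separated from every density supported in a small ball $B\subset\Omega$ around $y_0$.

For $y\in B$, positive definite $\Gamma$ and small $\delta$, consider the law of

$$y+\delta\gamma\Gamma^{1/2}\xi+\delta^3\beta\zeta,$$

where $\xi$ and $\zeta$ are independent, bounded and standardized, and have densities. Under this law $\Sigma=\delta^2\Gamma$. Use links that equal $1$, or $\delta^{-2}(u_k-\beta_k^{\rm T}y)$, near its support. The latter are $O(\delta)$ on the support. As $\delta\to0$, the corresponding values of $(R,G)$ tend to

$$\big(0;\ q(y),\ 0\big)\qquad\text{and}\qquad\big(0;\ 0,\ (1,y^{\rm T}\beta)\otimes e_k\otimes\Gamma\big).$$

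As $k$ and $\Gamma$ vary and $y$ ranges over any set of positive measure, these limits span $\{0\}\times V$. We can therefore select a basis from them, one vector at a time, using centers with distinct projections on both $\mathcal S$ and $\mathcal T$. For small $\delta$, the selected laws and $f_0$ are separated. Their selected vectors, together with $r$ vectors from $f_0$ having independent $R$-parts, are linearly independent. Their mixture $f_1$ thus belongs to $\mathcal F_0$.

*The set $\mathcal F_0$ is dense.* Given $f\in\mathcal F$, consider $(1-\tau)f+\tau f_1$. For fixed $\ell$, every entry of $(R,G)$ is the sum of an affine function of $\tau$ and a multiple of an integral $\int A_\tau B_\tau/\rho_\tau$, as in Section A.1. Here $A_\tau,B_\tau,\rho_\tau$ are affine in $\tau$. For complex $\tau$ with $0<\operatorname{Re}\tau<1$,

$$|\rho_\tau|\ge\min(\operatorname{Re}\tau,1-\operatorname{Re}\tau)(\rho_0+\rho_1).$$

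The integrand is thus dominated by a multiple of $\rho_0+\rho_1$, locally uniformly in $\tau$, and the integral is analytic.

Take a minor of order $r+\dim V$ that is nonzero at $f_1$. It is analytic on $(0,1)$ and continuous at $1$, so its zeros in $(0,1)$ are isolated. Hence $(1-\tau)f+\tau f_1\in\mathcal F_0$ for arbitrarily small $\tau$.

*Construction of the response.* Fix $f\in\mathcal F_0$ and standardize $\mathbf x$. The new $u$ is an invertible affine function of the old one. The new $v$ is an invertible linear function of the old one plus an affine function of $u$. So $G_f$ changes by an invertible linear map of $V$, and it still sends $\ker R_f$ onto $V$.

Let $b_1,\dots,b_d$ be a basis of $\mathcal T$ in the new coordinates. Choose $\ell_1,\dots,\ell_d\in\ker R_f$ with

$$E\ell_j=0,\qquad E(\ell_j\mathbf x)=b_j,\qquad E(\ell_j\mathbf x\mathbf x^{\rm T})=0,$$

$$E(\Sigma\,\partial_k\ell_j)=1(j=k)I_{p-d},\qquad E(u_i\Sigma\,\partial_k\ell_j)=1(i=k)I_{p-d}\quad(1\le i,k\le d).$$

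Multiply them by a common small constant and use model (3). The map (4) is then a positive multiple of the identity. Lemma 2 gives all the assertions except regularity for semi-PHD.

For semi-PHD, note that $E(Y\mid\mathbf x)=d^{-1}\sum_jj\ell_j$. By (2), the derivative of $E[Y\{u_iv-E_{\mathcal T_\Delta}(u_iv)\}]$ at $\Delta=0$ is a nonzero multiple of the $i$th column of $\Delta$. These expectations are the columns of $\gamma^{\rm T}\Psi_{\rm PHD}\beta$, so $\mathcal S$ is regular. ∎

### A.6. Proof of Theorem 4

(i) The function $h(\mathcal T,\cdot)$ is analytic. If it vanishes identically, then self-adjointness of $E_{\mathcal T}$ and uniqueness of Fourier transforms give $E(e^{iaY}\mid\mathbf x)=E_{\mathcal T}(e^{iaY})$ for all $a$. Thus it vanishes identically exactly when $\mathcal T\supset\mathcal S$.

Under (C1), $\|(f\phi)\circ O-f\phi\|_1\le C\|O-I_p\|$ for Lipschitz $\phi$ and orthogonal $O$. Together with (C2) and the rotation argument of Section A.1, this shows that every $\omega$-derivative of $h$ is locally Lipschitz in $(\mathcal T,\omega)$.

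Suppose $h(\mathcal T,\omega)=0$ and $\mathcal T\not\supset\mathcal S$. Then some $\omega$-derivative $H$ of $h$, possibly $h$ itself, vanishes at this point while one of its first partial derivatives in $\omega$ does not. In a small box around the point, the mean value theorem shows that on $\{H=0\}$ one coordinate of $\omega$ is a Lipschitz function of $\mathcal T$ and the other $p+2$ coordinates. Countably many such graphs cover all these points.

The tuples $(\omega_1,\dots,\omega_N)$ having a common $k$-dimensional spurious root therefore lie in countably many Lipschitz images of subsets of $\mathbb R^{k(p-k)+N(p+2)}$. This dimension is less than $N(p+3)$, so the tuples form a null set.

(ii) Let $\ell_{a,b}(u)=E\{\cos(aY+b)\mid u\}$. By (2), the derivative of $h(\mathcal T_\Delta,\omega)$ at zero is the linear form

$$L_\omega(\Delta)=-E\{\nabla\ell_{a,b}(u)^{\rm T}\Delta^{\rm T}(v-E_{\mathcal S}v)\cos(t^{\rm T}\mathbf x+c)\},$$

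which is analytic in $\omega$.

Suppose it vanishes for all $\omega$ at some $\Delta\neq0$. Fourier uniqueness and positive definiteness of $\Sigma$ give $\Delta\nabla\ell_{a,b}=0$ on the convex support of $u$, for all $a$ and $b$. The conditional law of $Y$ is then constant along a nonzero row of $\Delta$, contradicting the minimality of $\mathcal S$.

So for each $\Delta\ne0$, $L_\omega(\Delta)\neq0$ for almost every $\omega$. Each new draw almost surely lowers the dimension of the common kernel of the forms until it reaches zero.

(iii) Put $m=d(p-d)$. By Lemma 1, the equations define a continuous map $\Psi$ from the Grassmann manifold, which is compact and of dimension $m$, to $\mathbb R^m$. Its derivative at $\mathcal S$ exists and is invertible.

If $m=1$, the manifold is a circle and $\Psi$ changes sign at $\mathcal S$, so it has another zero. Let $m\ge2$, and suppose that $\mathcal S$ is the only zero. Remove a small open ball around $\mathcal S$. On the boundary sphere, $\Psi/\|\Psi\|$ is homotopic to the normalized derivative and has degree $\pm1$. But this map extends continuously over the remaining compact manifold, so its degree is zero modulo two. This is a contradiction. ∎

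## REFERENCES

Balabdaoui, F., Groeneboom, P., and Hendrickx, K. (2019), "Score Estimation in the Monotone Single-Index Model," *Scandinavian Journal of Statistics*, 46, 517–544.

Bierens, H. J. (1990), "A Consistent Conditional Moment Test of Functional Form," *Econometrica*, 58, 1443–1458.

Cook, R. D. (1998), *Regression Graphics*, New York: Wiley.

Cook, R. D., and Weisberg, S. (1991), Discussion of "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 328–332.

Domínguez, M. A., and Lobato, I. N. (2004), "Consistent Estimation of Models Defined by Conditional Moment Restrictions," *Econometrica*, 72, 1601–1615.

Eaton, M. L. (1986), "A Characterization of Spherical Distributions," *Journal of Multivariate Analysis*, 20, 272–276.

Fukumizu, K., Bach, F. R., and Jordan, M. I. (2009), "Kernel Dimension Reduction in Regression," *The Annals of Statistics*, 37, 1871–1905.

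Li, B., and Dong, Y. (2009), "Dimension Reduction for Nonelliptically Distributed Predictors," *The Annals of Statistics*, 37, 1272–1298.

Li, B., and Wang, S. (2007), "On Directional Regression for Dimension Reduction," *Journal of the American Statistical Association*, 102, 997–1008.

Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction" (with discussion), *Journal of the American Statistical Association*, 86, 316–342.

——— (1992), "On Principal Hessian Directions for Data Visualization and Dimension Reduction: Another Application of Stein's Lemma," *Journal of the American Statistical Association*, 87, 1025–1039.

Luo, W., Li, B., and Yin, X. (2014), "On Efficient Dimension Reduction With Respect to a Statistical Functional of Interest," *The Annals of Statistics*, 42, 382–412.

Ma, Y., Jiang, F., and Henmi, M. (2020), "Understanding and Utilizing the Linearity Condition in Dimension Reduction," *Statistica Sinica*, 30, 763–781.

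Ma, Y., and Zhu, L. (2012), "A Semiparametric Approach to Dimension Reduction," *Journal of the American Statistical Association*, 107, 168–179.

——— (2013), "Efficient Estimation in Sufficient Dimension Reduction," *The Annals of Statistics*, 41, 250–268.

Santaló, L. A. (1976), *Integral Geometry and Geometric Probability*, Reading, MA: Addison-Wesley.

Sontag, E. D. (1996), "Critical Points for Least-Squares Problems Involving Certain Analytic Functions, With Applications to Sigmoidal Nets," *Advances in Computational Mathematics*, 5, 245–268.

——— (2026), "When Can One Identify $r$ Parameters With $r+1$ Experiments in Which the First $r$ Are Predetermined?" arXiv:2612.47474.

Xia, Y. (2007), "A Constructive Approach to the Estimation of Dimension Reduction Directions," *The Annals of Statistics*, 35, 2654–2690.
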